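# The Number of Switched Robust Control Barrier Functions Needed for Safety under Input Constraints and Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many smooth Robust Control Barrier Functions (RCBFs), combined by hysteresis switching, are needed to match an arbitrary controller. The system is time-invariant and control-affine, with $n$ states, a compact convex control set $\mathcal U$, and bounded disturbances. Let $M^*$ be the smaller of $n$ and the number of extreme points of $\mathcal U$. Every compact set of states that can be kept safe with some positive margin is certified by $M^*$ switched functions, whatever the relative degree of the constraint. This count is optimal for every $n$ and $\mathcal U$: when $M^*\ge2$, there is a system that can be kept safe from an open set, yet $M^*-1$ continuous control laws keep no state safe, even with time variation and arbitrary state-based switching. Two time-varying functions suffice if some output is driven by the input with constant gain and the disturbance on it is absent or can be cancelled without loss. For a satellite avoiding a spherical body, with a ball-shaped thrust set that dominates the matched disturbance, the required number of time-varying functions is exactly two, including under unmatched disturbances.

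## 1 Introduction

This paper studies how much of the maximal robust safe set can be certified by Robust Control Barrier Functions (RCBFs) when the input is constrained. Breeden and Panagou [1] give three constructions of RCBFs for high-relative-degree constraints and enforce them through hysteresis switching. They find several of the resulting satellite trajectories conservative, and their least conservative construction excludes unmatched disturbances. This suggests two questions: 1) can smooth barrier functions with hysteresis do as well as an arbitrary controller, and 2) if so, how many functions and discrete states does this take?

The maximal robust safe set is the discriminating kernel of a differential game [2,3]. It can be represented by nonsmooth functions, obtained from Hamilton–Jacobi equations [4] or, in suitable cases, from semipermeable surfaces [5]. These representations do not by themselves supply regular control laws at corners of the set. Converse theorems provide barrier functions for robustly safe systems without inputs [6,7,8]. For systems with inputs, the converse theorems in [9] start from a locally Lipschitz safe controller. Such a controller need not exist. Continuous strategies have long been known to be weaker than discontinuous ones in differential games [10], and topological obstructions to safe feedback are given in [11,12].

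Several works therefore combine barrier functions. Synergistic barrier functions [13] and the unions in [14] use hysteresis, while [15] keeps the controller continuous under a compatibility condition. These are sufficient conditions for a given family of functions. They do not determine which sets can be certified or how large the family must be. Extremal aiming [2] and patchy constructions [16,17] lead to finite families on compact sets, but the size of those families grows with the desired accuracy. To our knowledge, no sharp bound independent of the accuracy has been published for systems with inputs and disturbances.

Some of the tools below are borrowed. The covering in Section 3.1 is a form of extremal aiming [2,3], and state-dependent robustness margins are used in [8]. The coloring in Section 3.3 is related to the colored covers of dimension theory [18] and to the dimension bound on motion planners [19]. The fixed-point argument in Section 5 follows the idea of [10].

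For control-affine systems with compact convex control and disturbance sets, we prove:

1. that whatever a supervisor can keep safe with a margin by switching among $M$ given control laws is certified by $M$ smooth functions and plain hysteresis (Section 3.2);
2. that $M^*=\min\{n,\operatorname{ext}\mathcal U\}$ functions certify any compact set that can be kept safe with a margin, where $\operatorname{ext}\mathcal U$ counts the extreme points of the control set (Section 3.3);
3. that $M^*$ is optimal for every $n$ and $\mathcal U$, since a disturbance can defeat fewer laws from every initial state (Section 4.1); and
4. that two time-varying functions suffice when the disturbance on a constant-gain output is absent or cancellable, and that two are needed for a satellite avoiding a spherical body (Sections 4.2 and 5).

## 2 Preliminaries

### 2.1 Notation

Let $\|\cdot\|$ be the 2-norm, $\mathbb B$ the closed unit ball, and $B(z,r)=z+r\mathbb B$. Let $\mathbf 1$ be the vector of ones and $\mathbf e_i$ the $i$th unit vector. Smooth means $\mathcal C^\infty$. The number $\operatorname{ext}\mathcal U$ may be infinite. Class-$\mathcal K$ functions are extended by zero to negative arguments.

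A *margin* is a continuous function $\mathbb R^n\to(0,1]$. If a positive function $\psi$ is bounded away from zero on compact sets, then some smooth margin $\epsilon$ satisfies $\epsilon+\|\nabla\epsilon\|\le\psi$. It is obtained by summing a locally finite, compactly supported partition of unity with sufficiently small positive weights. We use this fact without further comment.

### 2.2 Model and Problem

Consider the system
$$\dot x=F(x,u,w)\triangleq f(x)+g(x)u+e(x)w,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$, and a measurable disturbance $w\in\mathcal W$. Throughout, $\mathcal U$ and $\mathcal W$ are nonempty, compact and convex, and $f,g,e$ are locally Lipschitz with at most linear growth. The matched and unmatched disturbances of [1] correspond to $e=[\,g\ \ I\,]$, with $\mathcal W$ a product of two balls.

The safe set is $\mathcal S=\{h\le0\}$ for a continuous function $h$. It may be unbounded, and no relative degree is assumed. A *law* is a locally Lipschitz map $k:\mathbb R^n\to\mathcal U$. Define
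$$D(x,p,u)\triangleq\max_{w\in\mathcal W}\,p\cdot F(x,u,w),$$
which is continuous, affine in $u$, and convex and positively homogeneous in $p$.

A *strategy* is a nonanticipative map from disturbance signals to measurable input signals. It may thus use unlimited memory and the current disturbance. The *maximal robust safe set* $\mathcal V$ consists of the initial states from which some strategy keeps $x(t)\in\mathcal S$ for all $t\ge0$ and all disturbances. We seek to certify the states for which this can be done with some room to spare.

**Definition 1.** Consider $\dot x=F(x,u,w)+d$, where $(w,d)\in\mathcal W\times\mathbb B$ is now the disturbance. Given a margin $\delta$, let $\mathcal V_\delta$ be the set of initial states from which some strategy ensures
$$h(x(T))\le-\delta(x(T))$$
for every disturbance and every $T\ge0$ such that $\|d(t)\|\le\delta(x(t))$ almost everywhere on $[0,T]$. Let $\mathcal V^\circ\triangleq\bigcup_\delta\mathcal V_\delta$.

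Given laws $k=(k_1,\dots,k_M)$, define $\mathcal V_\delta(k)$ and $\mathcal V^\circ(k)$ in the same way, except that the strategy, now called a *supervisor*, chooses a measurable signal $\sigma(t)\in\{1,\dots,M\}$ and $u=k_\sigma(x)$.

These sets grow as $\delta$ decreases, and $\mathcal V^\circ(k)\subseteq\mathcal V^\circ\subseteq\mathcal V$. Corollary 11 addresses the difference between $\mathcal V^\circ$ and $\mathcal V$.

### 2.3 Mathematical Background

The following certificate is a robust version of those in [13,14].

**Definition 2.** Let $H_1,\dots,H_M:\mathbb R^n\to\mathbb R$ be smooth, and put $H=\min_cH_c$ and $\mathcal S_H=\{H\le0\}$. These functions form a *switched RCBF with $M$ modes* and laws $k_1,\dots,k_M$ if $\mathcal S_H\subseteq\{h<0\}$ and
$$D(x,\nabla H_c(x),k_c(x))<0\quad\text{whenever }H_c(x)=H(x)=0.\tag{2}$$
A *time-varying* switched RCBF is one for the system augmented with the state $t$, where $\dot t=1$.

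For $M=1$, this is the strict RCBF condition on the boundary of $\mathcal S_H$. Given a smooth margin $\epsilon$, the *hysteresis rule* starts from $\sigma\in\arg\min_cH_c$, holds $\sigma$ while $H_\sigma<H+\epsilon$, and resets $\sigma$ to a minimizer when equality occurs. In mode $c$, the input is restricted only on the layer
$$\mathcal L_c\triangleq\{x\mid |H_c(x)|\le\epsilon(x),\ H_c(x)\le H(x)+\epsilon(x)\}.$$

**Lemma 3.** *Every switched RCBF admits a smooth margin $\epsilon$ such that, for every $\alpha\in\mathcal K$, the input $u=k_c(x)$ strictly satisfies*
$$D(x,\nabla H_c(x),u)\le\alpha(-H_c(x))\tag{3}$$
*on $\mathcal L_c$. Any laws satisfying (3) on their respective layers, switched by the hysteresis rule, render $\mathcal S_H$ forward invariant, with finitely many switches in bounded time. Moreover, $\mathcal S_H\subseteq\mathcal V_\delta(k)$ for some margin $\delta$.*

**Proof.** By (2), $|H_c|+|H|>0$ on the closed set where $D(x,\nabla H_c,k_c)\ge0$. Choose $\epsilon$ with $3\epsilon<|H_c|+|H|$ on this set, for each $c$. Since $|H_c|+|H|\le3\epsilon$ on $\mathcal L_c$, we have $D(x,\nabla H_c,k_c)<0$ on $\mathcal L_c$.

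Between consecutive switches, the locally Lipschitz function $(H_\sigma-H)/\epsilon$ moves from 0 to 1. Trajectories are Lipschitz on bounded intervals, so switches cannot accumulate. At a switch, $H_\sigma$ decreases. Between switches, $0\le H_\sigma\le\epsilon$ implies $x\in\mathcal L_\sigma$, and hence $\dot H_\sigma\le0$. Thus $H_\sigma$ never becomes positive.

Finally, choose $\delta$ with $\delta\le-h$ on $\mathcal S_H$ and $\delta\|\nabla H_c\|\le-D(x,\nabla H_c,k_c)$ on each $\mathcal L_c$. The same argument then applies to the laws $k_c$ in the presence of $d$. ■

We also need a standard transversality fact. An indexed family of spheres is in *general position* if the normals of any finite subfamily are linearly independent at each common point. In that case, at most $n$ of the spheres pass through any point.

**Lemma 4.** *Given a countable family of spheres in general position and a point $z$, adding the sphere $\partial B(z,\rho)$ preserves general position for almost every $\rho>0$.*

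**Proof.** The finite intersections form countably many submanifolds. By Sard's theorem, for almost every $\rho$, the number $\rho^2$ is a regular value of $\|x-z\|^2$ on all of them. ■

## 3 Switched Barrier Functions for Input Constraints and Disturbances

This section proves converses to Lemma 3. We first cover $\mathcal V_\delta$ by balls whose exposed boundaries can be defended. We then merge all boundary pieces defended by one law into one smooth function, and finally show that $n$ laws can defend all the pieces.

### 3.1 Covering by Balls

Fix a margin $\delta$. This subsection treats two cases together:

- $\mathcal Z=\operatorname{cl}\mathcal V_\delta$ and $\mathcal A(x)=\mathcal U$;
- $\mathcal Z=\operatorname{cl}\mathcal V_\delta(k)$ and $\mathcal A(x)=\{k_1(x),\dots,k_M(x)\}$.

In both cases, $h\le-\delta$ on $\mathcal Z$, and $D^*(x,p)\triangleq\min_{u\in\mathcal A(x)}D(x,p,u)$ is continuous. The next lemma is a version of the normal condition in [3].

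**Lemma 5.** *Let $\varphi$ be smooth near $z\in\mathcal Z$, and suppose its restriction to $\mathcal Z$ has a local maximum at $z$. Then $p=\nabla\varphi(z)$ satisfies $D^*(z,p)\le-\delta(z)\|p\|/2$.*

**Proof.** Suppose otherwise, so that $p\ne0$. Let $w^*$ maximize $p\cdot e(z)w$ over $\mathcal W$, and let $d^*=\delta(z)p/(2\|p\|)$. There are $\gamma>0$ and a ball $B$ about $z$ such that $\varphi\le\varphi(z)$ on $\mathcal Z\cap B$ and, for $x\in B$ and $u\in\mathcal A(x)$,
$$\|d^*\|\le\delta(x),\qquad \nabla\varphi(x)\cdot\big(F(x,u,w^*)+d^*\big)\ge\gamma .$$
Choose $T>0$ such that all trajectories starting near $z$ remain in $B$ on $[0,T]$. Take such a starting point in $\mathcal V_\delta$, respectively $\mathcal V_\delta(k)$, with $\varphi(x(0))>\varphi(z)-\gamma T$. Play its strategy against the constant disturbance $(w^*,d^*)$. The continuation of this strategy shows that $x(T)\in\mathcal Z$. But $\varphi(x(T))>\varphi(z)$, a contradiction. ■

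**Lemma 6.** *There is a locally finite family of balls $B_i=B(z_i,\rho_i)\subset\{h<0\}$, with $\rho_i\le2$ and boundaries in general position, such that $\mathcal O\triangleq\bigcup_i\operatorname{int}B_i$ contains $\mathcal Z$ and*
$$D^*(x,x-z_i)<0\quad\text{for all }x\in\Sigma_i\triangleq\partial B_i\setminus\mathcal O.\tag{4}$$

**Proof.** By uniform continuity on compact sets, there is a smooth margin $r$ such that, for all $z\in\mathcal Z$, we have $B(z,2r(z))\subset\{h<0\}$, $\|\nabla r(z)\|\le1/2$, and
$$D^*(x,\nu)\le D^*(z,\nu+\nabla r(z))+\delta(z)/8\tag{5}$$
whenever $\|\nu\|=1$ and $\|x-z\|\le r(z)$.

Let $\mathcal E$ be the set of $x$ for which some $z\in\mathcal Z$ satisfies $\|x-z\|=r(z)$ and $D^*(x,x-z)\ge0$. This set is closed, because $\mathcal Z$ is closed and $r\le1$. We claim that the open balls $\operatorname{int}B(y,r(y))$, $y\in\mathcal Z$, cover $\mathcal E$.

Suppose $x\in\mathcal E$ is not covered, and let $z$ be as in the definition of $\mathcal E$. Then $\varphi(y)=r(y)-\|x-y\|$ attains its maximum over $\mathcal Z$ at $z$. Its gradient there is $\nu+\nabla r(z)$, where $\nu=(x-z)/r(z)$. Lemma 5 and (5) give $D^*(x,\nu)\le-\delta(z)/8$, a contradiction.

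Now cover each compact set $(\mathcal Z\cup\mathcal E)\cap\{j\le\|x\|\le j+1\}$ by finitely many of these open balls that meet it. This gives a locally finite family with centers $z_i$ and union $\mathcal O'\supseteq\mathcal Z\cup\mathcal E$. The sphere $\partial B(z_i,r(z_i))$ lies in the open set
$$\mathcal O'\cup\{x\mid D^*(x,x-z_i)<0\},$$
and hence so does every concentric sphere of slightly larger radius. Choose such radii $\rho_i\in(r(z_i),2r(z_i))$ successively, using Lemma 4. Since $\mathcal O\supseteq\mathcal O'$, (4) follows. ■

### 3.2 Prescribed Control Laws

The number of balls is not bounded. The next lemma shows that only the number of laws defending them matters.

**Lemma 7.** *Let $B_i,\mathcal O,\Sigma_i$ be as in Lemma 6. Suppose that $k_1,\dots,k_M$ are laws such that, for every $i$ and $x\in\Sigma_i$, some $c$ satisfies $D(x,x-z_i,k_c(x))<0$. Then there is a switched RCBF with these laws such that $H<0$ on $\mathcal O$.*

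**Proof.** For each $i$, the open sets
$$\mathcal N_{c,i}=\{x\mid h(x)<0,\ \|x-z_i\|<3,\ D(x,x-z_i,k_c(x))<0\}$$
cover the compact set $\Sigma_i$. Choose smooth $\psi_{c,i}:\mathbb R^n\to[0,1]$, compactly supported in $\mathcal N_{c,i}$, such that every point of $\Sigma_i$ has a neighborhood on which some $\psi_{c,i}$ equals 1. Put
$$a_{c,i}(x)=\psi_{c,i}(x)\big(\|x-z_i\|^2-\rho_i^2\big)+1-\psi_{c,i}(x).$$
Outside $\mathcal O$, this function is nonnegative. It vanishes there only where $\psi_{c,i}=1$ and $\|x-z_i\|=\rho_i$. At such points $\nabla\psi_{c,i}=0$, so $\nabla a_{c,i}=2(x-z_i)$. By compactness, there is $\eta_{c,i}\in(0,1)$ such that
$$x\notin\mathcal O,\ \ a_{c,i}(x)<\eta_{c,i}\ \implies\ D(x,\nabla a_{c,i}(x),k_c(x))<0.\tag{6}$$

Let $\zeta(s)=\exp(s/(s-1))$ for $s<1$ and $\zeta(s)=0$ otherwise. Then $\zeta$ is smooth, $\zeta(0)=1$, and $\zeta'<0$ on $(-\infty,1)$. Define
$$\tilde H_c=1-\sum_i\zeta(a_{c,i}/\eta_{c,i}).$$
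The sum is locally finite, since its $i$th term vanishes outside $\operatorname{supp}\psi_{c,i}$.

Let $x^*\in\partial\mathcal O$. By local finiteness, each $x\in\mathcal O$ sufficiently close to $x^*$ lies in $\operatorname{int}B_i$ for some $i$ with $x^*\in\Sigma_i$, and satisfies $\psi_{c,i}(x)=1$ for some $c$. Then $a_{c,i}(x)<0$, so $\tilde H_c(x)<0$. Therefore the set $\{x\in\mathcal O\mid\min_c\tilde H_c(x)\ge0\}$ is closed in $\mathbb R^n$. Choose a smooth $\chi\ge0$, supported in $\mathcal O$ and equal to 2 on this set, and let $H_c=\tilde H_c-\chi$.

By construction, $H<0$ on $\mathcal O$. Also, $H=1$ outside the union of $\mathcal O$ and the sets $\mathcal N_{c,i}$, so $\mathcal S_H\subseteq\{h<0\}$. If $H_c(x)=H(x)=0$, then $x\notin\mathcal O$, and $\nabla H_c(x)$ is a nonempty positive combination of gradients to which (6) applies. Convexity and homogeneity of $D$ in $p$ now give (2). ■

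**Theorem 8.** *For any laws $k_1,\dots,k_M$ and any margin $\delta$, there is a switched RCBF with these laws such that $H<0$ on $\operatorname{cl}\mathcal V_\delta(k)$. Consequently, $\mathcal V^\circ(k)$ is the union of the sets $\mathcal S_H$ over all switched RCBFs with these laws.*

**Proof.** Apply Lemma 6 with $\mathcal Z=\operatorname{cl}\mathcal V_\delta(k)$, followed by Lemma 7. The reverse inclusion is in Lemma 3. ■

Thus, once the laws are fixed and a margin is required, a supervisor gains nothing from additional memory or from measuring the disturbance. It only needs to remember which law is in use.

### 3.3 General Control Sets

It remains to choose the laws. Pieces $\Sigma_i$ that touch may require incompatible inputs, and one piece may touch arbitrarily many others. We therefore subdivide the pieces and color the parts so that parts of different pieces never touch in the same color.

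**Lemma 9.** *For the sets $\Sigma_i$ in Lemma 6, there are compact sets $\Sigma_{c,i}$, $c=1,\dots,n$, such that $\Sigma_i=\bigcup_c\Sigma_{c,i}$ and $\Sigma_{c,i}\cap\Sigma_{c,j}=\emptyset$ for $i\ne j$.*

**Proof.** We proceed by induction on $i$. Step $i$ introduces finitely many auxiliary spheres, and $\nu_i(x)$ denotes how many of these pass through $x$. We maintain two properties:

- (a) All the spheres $\partial B_j$, together with the auxiliary spheres introduced so far, are in general position.
- (b) For each completed step $j$, a point $x$ belongs to at most $1+\nu_j(x)$ of the sets $\Sigma_{1,j},\dots,\Sigma_{n,j}$.

At step $i$, let $x\in\Sigma_i$. Call the color $c$ *blocked* at $x$ if $x\in\Sigma_{c,j}$ for some $j<i$. By (b), the number of blocked colors is at most
$$\sum_{j<i:\ x\in\Sigma_j}\big(1+\nu_j(x)\big).$$
This sum counts distinct spheres through $x$, none of which is $\partial B_i$. By (a), it is at most $n-1$. Hence some color $c(x)$ is not blocked at $x$, and it remains unblocked on a ball $B(x,2s(x))$ with $s(x)>0$.

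Cover $\Sigma_i$ by finitely many balls $\operatorname{int}B(x_l,s(x_l))$. Using Lemma 4, successively choose closed balls $Q_l$ about $x_l$, with radii in $(s(x_l),2s(x_l))$, whose boundaries preserve (a). These boundaries are the auxiliary spheres of step $i$. Define
$$P_l=(\Sigma_i\cap Q_l)\setminus\bigcup_{l'<l}\operatorname{int}Q_{l'},\qquad \Sigma_{c,i}=\bigcup_{l:\ c(x_l)=c}P_l .$$
These sets are compact and cover $\Sigma_i$, and $\Sigma_{c,i}$ misses $\Sigma_{c,j}$ for $j<i$. If $x\in P_{l'}\cap P_l$ with $l'<l$, then $x\in\partial Q_{l'}$. So $x$ lies in at most $1+\nu_i(x)$ of the sets $P_l$, which proves (b). ■

**Theorem 10.** *For the system (1), let*
$$M^*\triangleq\min\{n,\operatorname{ext}\mathcal U\}.$$
*For every margin $\delta$, there is a switched RCBF with $M^*$ modes and smooth laws such that $H<0$ on $\operatorname{cl}\mathcal V_\delta$. The set $\mathcal V^\circ$ is open. A compact set lies in $\mathcal V^\circ$ if and only if it lies in $\{H<0\}$ for some switched RCBF with $M^*$ modes.*

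**Proof.** Apply Lemma 6 with $\mathcal Z=\operatorname{cl}\mathcal V_\delta$. If $M^*=\operatorname{ext}\mathcal U$, let the laws be the constant extreme points. Since $D$ is affine in $u$, one of them attains the minimum in (4), and Lemma 7 applies.

If $M^*=n$, take the sets in Lemma 9 and fix $c$. For $x\in\Sigma_{c,i}$, choose $u_x\in\mathcal U$ with $D(x,x-z_i,u_x)<0$. Choose also a neighborhood of $x$ on which this inequality persists and which misses every $\Sigma_{c,j}$ with $j\ne i$. Assign an arbitrary input to the open complement of $\bigcup_i\Sigma_{c,i}$. Blending these inputs by a subordinate partition of unity gives a smooth law $k_c$. Because $D$ is affine in $u$, we have $D(x,x-z_i,k_c(x))<0$ on each $\Sigma_{c,i}$. Lemma 7 applies again.

By Lemma 3, $\operatorname{cl}\mathcal V_\delta\subseteq\{H<0\}\subseteq\mathcal V_{\delta'}$ for some margin $\delta'$. Hence $\mathcal V^\circ$ is open, and each compact subset is covered by finitely many sets $\mathcal V_{\delta'}$. Applying the first claim to the minimum of these margins proves the "only if" statement. Lemma 3 gives the "if" statement. ■

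The number of modes depends on neither the accuracy, the number of obstacles, nor the relative degree. For a single input, one bit of hysteresis is enough. When $\mathcal U$ is a point, Theorem 10 reduces to a converse barrier theorem of the kind in [6,7,8]. The margin is usually harmless, in the following sense.

**Corollary 11.** *For $\lambda\ge0$, add a disturbance $w_x\in\lambda\mathbb B$ to (1) and replace $h$ by $h+\lambda$. Denote the resulting sets by $\mathcal V[\lambda]$ and $\mathcal V^\circ[\lambda]$. For all but countably many $\lambda$, the set $\mathcal V[\lambda]\setminus\mathcal V^\circ[\lambda]$ has measure zero. For such $\lambda$, any bounded part of $\mathcal V[\lambda]$ is covered, up to arbitrarily small volume, by one switched RCBF with $M^*$ modes.*

**Proof.** If $\lambda<\lambda'$, the states in $\mathcal V[\lambda']$ are safe for the parameter $\lambda$ with the constant margin $\min\{1,\lambda'-\lambda\}$. Theorem 10 and Lemma 3 give $\operatorname{cl}\mathcal V[\lambda']\subseteq\mathcal V^\circ[\lambda]$. The closed sets $\operatorname{cl}\mathcal V[\lambda]\setminus\mathcal V^\circ[\lambda]$ are therefore pairwise disjoint, so only countably many have positive measure. For the last claim, exhaust $\mathcal V^\circ[\lambda]$ by compact sets. ■

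## 4 Disturbance Structure and the Number of Modes

This section shows that a disturbance acting on every state can make all $M^*$ modes necessary. It then identifies a structure under which two modes and a clock suffice.

### 4.1 Disturbances on Every State

The obstruction is that, when too few inputs are on offer, the disturbance can produce the same harmful velocity whichever one is selected. The next lemma supplies this geometry.

**Lemma 12.** *Let $N\ge2$. Suppose that either (i) $\operatorname{ext}\mathcal U\ge N$ and $\mathcal W=[-1,1]^N$, or (ii) $\mathcal U$ is a simplex with $N$ vertices and $\mathcal W=\mathbb B\subset\mathbb R^N$. Then there is an affine map $A:\mathcal U\to[-2,2]^N$ such that:*

- *(P1) for each $i$, some $u_i\in\mathcal U$ satisfies $A_i(u_i)<-1$;*
- *(P2) some continuous $\xi:\mathcal U^{N-1}\to\mathbb R^N$ satisfies $\mathbf 1\cdot\xi>0$ and $\xi(u^1,\dots,u^{N-1})-A(u^\sigma)\in\mathcal W$ for every $\sigma$;*
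- *(P3) some vector $\xi^-$ with negative entries satisfies $\xi^--A(u)\in\mathcal W$ for all $u\in\mathcal U$.*

**Proof.** (i) The exposed points of $\mathcal U$ are dense among its extreme points [20, Thm. 18.6], so $\mathcal U$ has $N$ distinct exposed points $u_i$. Choose affine functions $\ell_i:\mathcal U\to[0,1]$ vanishing only at $u_i$. Any $N-1$ inputs omit some $u_i$. By compactness, $\sum_i\min_\sigma\ell_i(u^\sigma)\ge2N\eta$ on $\mathcal U^{N-1}$ for some $\eta\in(0,1/2]$. Take
$$A_i=\ell_i-1-\eta,\qquad \xi_i=\min_\sigma\ell_i(u^\sigma)-\eta,\qquad \xi^-=-\mathbf 1 .$$
Then $\xi_i-A_i(u^\sigma)\in[0,1]$ and $\xi_i^--A_i(u)\in[\eta-1,\eta]$, and all three properties follow.

(ii) Identify $\mathcal U$ affinely with $\{u\in\mathbb R^N\mid u\ge0,\ \mathbf 1\cdot u=1\}$. Let $z=\mathbf 1-(1+1/N)\sum_\sigma u^\sigma$. Then
$$\mathbf 1\cdot z=1/N,\qquad \|z\|\le2N,\qquad z\cdot u^\sigma\le1-(1+1/N)\|u^\sigma\|^2 .$$
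With $s=1/(4N^3)$ and $\|u^\sigma\|\le1$, this gives
$$\|u^\sigma+sz\|^2\le1-2s/N+4N^2s^2<1 .$$
Also, $\|u-\mathbf 1/N\|^2\le1-1/N$ on $\mathcal U$. For small $\eta>0$, the choices $A(u)=-(1+\eta)u$, $\xi=sz$, and $\xi^-=-(1+\eta)\mathbf 1/N$ therefore satisfy (P1)–(P3). ■

**Theorem 13.** *Let $n$ and $\mathcal U$ satisfy $M^*\ge2$. There is a system (1), with smooth $f$ and $g$, $e=I$, $\mathcal W=[-1,1]^n$, and compact $\mathcal S$, such that:*

1. *$\mathcal V^\circ$ is nonempty.*
2. *Given any $M^*-1$ maps $k_\sigma(t,x)\in\mathcal U$, measurable in $t$ and continuous in $x$, and any initial condition, there is a Lipschitz curve from that initial condition that reaches the complement of $\mathcal S$. For every measurable switching signal, this same curve is a closed-loop trajectory under some disturbance in $\mathcal W$.*

*In particular, every switched RCBF with fewer than $M^*$ modes, time-varying or not, has $\mathcal S_H=\emptyset$. If $\mathcal U$ is a simplex with $n$ vertices, one may take $\mathcal W=\mathbb B$ instead.*

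**Proof.** Let $N=M^*$, and suppose first that $n=N$. Take $A,\xi,\xi^-$ from Lemma 12. Choose $\beta\in(0,1]$ with $[-\beta,\beta]^N\subseteq\mathcal W$, and set
$$c_0=\min\{N\beta,\ \min\mathbf 1\cdot\xi\}>0,\qquad T=4N/c_0,\qquad R=2+3T .$$
Let $\mu(x)=\min_ix_i$. Choose a smooth $\phi:\mathbb R^N\to[0,1]$ equal to 0 on $\{\mu\le-2\}$ and to 1 on $\{\mu\ge-1\}$. Choose a smooth nonincreasing $b:\mathbb R\to[-4,4]$ that vanishes on $[-R,R]$ and has magnitude 4 outside $(-R-1,R+1)$. The system and constraint are
$$\dot x_i=b(x_i)+\phi(x)A_i(u)+w_i,\qquad h(x)=\max\{\mu(x)-1,\ \|x\|_\infty-R-2\}.$$

*Claim 1.* Take a constant margin $\delta\le\min_i(-1-A_i(u_i))$, and start with $\mu\le0$ and $\|x\|_\infty\le R+1$. The drift $b$ preserves the second inequality under all inputs. Every $1/16$ time units, select an index $i$ minimizing $x_i$ and apply $u_i$. Each coordinate moves by at most $1/2$ in one such interval.

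If $\mu\le-1/2$ at the start of the interval, then $\mu\le0$ throughout it. Otherwise, $\phi=1$ and $b(x_i)=0$ throughout it, so $\dot x_i\le A_i(u_i)+1+\delta\le0$. Thus $h\le-1$ for all time, and the initial state lies in $\mathcal V_\delta$.

*Claim 2.* Write $b(x)$ for the vector with entries $b(x_i)$. Call a curve *forced* if, almost everywhere,
$$\dot x-b(x)-\phi(x)A(k_\sigma(t,x))\in\mathcal W\quad\text{for all }\sigma .$$
We construct a forced curve to $2\cdot\mathbf 1\notin\mathcal S$ in three parts.

First, follow $\dot x=b(x)+\phi\,\xi^--(1-\phi)\beta\mathbf 1$, which is forced by (P3) and convexity of $\mathcal W$. While $x_1\ge-2$, the rate $\dot x_1$ is at most a negative constant. Hence $x_1\le-2$ after a finite time.

Second, in $\{\mu\le-2\}$, every velocity in $b(x)+[-\beta,\beta]^N$ is forced. Move each coordinate monotonically to $-2$, a motion that $b$ never opposes, and let $t_1$ be the arrival time. Put $t_2=t_1+(R+2)/\beta$. Any $y\in[-R,R]^N$ with $\mu(y)\le-2$ can then be reached at exactly the time $t_2$ along a forced line segment.

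Third, solve
$$\dot x=\phi(x)\,\xi\big(k_1(t,x),\dots,k_{N-1}(t,x)\big)+(1-\phi(x))\beta\mathbf 1$$
backward on $[t_2,t_2+T]$ from $x(t_2+T)=2\cdot\mathbf 1$. A solution exists by Carathéodory's theorem. Since $\|\dot x\|_\infty\le3$, it stays in $[-R,R]^N$, where $b=0$, so it is forced by (P2). Since $\mathbf 1\cdot\dot x\ge c_0$, we have $\mathbf 1\cdot x(t_2)\le-2N$, and hence $\mu(x(t_2))\le-2$. Taking $y=x(t_2)$ joins the parts.

If $n>N$, append states $\dot x_j=b(x_j)+w_j$, which enter $h$ only through $\|x\|_\infty$. Claim 1 is unchanged. In Claim 2, set $w_j=0$, so that these states become known functions of time and are absorbed into $k_\sigma$.

Finally, running the hysteresis rule along the forced curve produces a switching signal, and therefore an unsafe closed-loop trajectory. By Lemma 3, no initial condition can belong to $\mathcal S_H$. ■

The last argument applies to every switching logic driven by the state history. Two special cases are notable. If $\mathcal U$ is a disk, then $n$ modes can be necessary although there are only two inputs. Also, for the Euclidean unmatched disturbance of [1], there is a planar single-input system that can be kept safe from an open set, although no continuous law keeps any state safe. Thus no construction of a single RCBF enforced by a continuous law can be complete in general.

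### 4.2 Outputs with Absent or Cancellable Disturbances

We next show that a controller can store its decision in the state itself, provided that some output can be steered precisely.

**Assumption 14.** The system has the form
$$\dot x=f(x)+g(x)(u+Pw_u)+e(x)w,\qquad (w_u,w)\in\bar w\mathbb B\times\mathcal W,$$
where $P\in\mathbb R^{m\times l}$, $l\ge1$, and $\bar w\ge0$. The control set is $\mathcal U=\mathcal U_0+\bar wP\mathbb B$, where $\mathcal U_0$ is compact and convex with nonempty interior. There is a smooth output $\pi:\mathbb R^n\to\mathbb R^l$ whose Jacobian satisfies
$$\nabla\pi\,e\equiv0,\qquad \nabla\pi\,g\equiv C,\qquad CP=I$$
for a constant matrix $C$.

When $\bar w=0$, any full-dimensional $\mathcal U$ is allowed, and a single undisturbed scalar output with constant nonzero input gain is enough. In all cases, the disturbance $w$ may be large and unmatched. By absorbing a constant input into $f$, we assume $0\in\operatorname{int}\mathcal U_0$.

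The next lemma shows that two fixed laws can produce any desired average input. They first bring the output to a lattice point, and then carry it along one of many thin tracks, each encoding a different input. The use of a second law to escape critical points is familiar from synergistic feedback [21].

**Lemma 15.** *Let Assumption 14 hold and let $0<\beta<1$. There are $\kappa\in(0,\beta]$, $L\ge1/\beta$, and Lipschitz maps $\ell_1,\ell_2:[0,L]\times\mathbb R^l\to\mathcal U$ with the following property. For the system*
$$dy/d\theta=Cu+\omega,\qquad u=\ell_\sigma(\theta,y),\qquad\|\omega\|\le\bar w+\kappa,\tag{7}$$
*and each $q\in\mathcal U_0$, some causal rule based on $y$, with finitely many switches, ensures*
$$\Big\|\frac1L\int_0^L(u+P\omega)\,d\theta-q\Big\|\le2\beta\tag{8}$$
*for all $y(0)$ and all $\omega$.*

**Proof.** *Step 1: the tracks.* Cover $\mathcal U_0$ by $J$ open balls of diameter $\beta$, each meeting $\mathcal U_0$. Put $q_0=0$. We choose $q_j$ in the intersection of the $j$th ball with $\operatorname{int}\mathcal U_0$. The *lines of type $j$* in $(s,y)$-space are
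$$y=a+(s-j)Cq_j,\qquad a\in\mathbb Z^l .$$
Lines of type 0 are stationary, and they meet lines of type $j\ge1$ at the points $(j,a)$.

Choose $q_1,\dots,q_J$ in turn so that the velocities $Cq_0,\dots,Cq_J$ are distinct, and so that lines of type $j$ miss both the crossings of earlier lines and the points $(j',a)$ with $j'\in\{1,\dots,J\}\setminus\{j\}$. This excludes only countably many values of $Cq_j$, so it is possible because $C$ is onto. As a result, no three lines meet.

Choose $\kappa\in(0,\beta]$ with $q_j+2\kappa P\mathbb B\subseteq\mathcal U_0$ for all $j\ge0$. Put $R=\bar w+2\kappa$ and $\operatorname{sat}(z)=z/\max\{\|z\|,\rho\}$, where the small number $\rho>0$ is chosen last. For a reference $\bar y(\theta)$ with velocity $Cq_j$, the input
$$u=q_j-RP\operatorname{sat}(y-\bar y)\tag{9}$$
lies in $\mathcal U$. It decreases $\|y-\bar y\|$ at rate at least $\kappa$ while this distance is at least $\rho$. It also satisfies
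$$u+P\omega=q_j+P\,\tfrac{d}{d\theta}(y-\bar y).\tag{10}$$

*Step 2: reaching the lattice.* Let $V(y)=\sum_iv(y_i)$, where $v$ is 1-periodic, with
$$v(s)=\tfrac12s^2\ \text{ for }|s|\le\tfrac14,\qquad v(s)=\tfrac1{16}-\tfrac12\big(s-\tfrac12\big)^2\ \text{ for }\big|s-\tfrac12\big|\le\tfrac14 .$$
The critical points form $\frac12\mathbb Z^l$. The critical values are $0,\frac1{16},\dots,\frac l{16}$, and $V=0$ exactly on $\mathbb Z^l$. Moreover,
$$\|\nabla V(y)\|=\operatorname{dist}\big(y,\tfrac12\mathbb Z^l\big)\ge\sqrt{2\operatorname{dist}\big(V(y),\tfrac1{16}\mathbb Z\big)} .$$
Use $\ell_1=-RP\operatorname{sat}(\nabla V)$ until $y$ is within $\rho$ of a critical point $z$. Until then, $dV/d\theta\le-\kappa\|\nabla V\|$. This stage therefore lasts at most
$$\frac1\kappa\int_0^{l/16}\big(2\operatorname{dist}(s,\tfrac1{16}\mathbb Z)\big)^{-1/2}ds<\infty .$$

For each critical point $z\notin\mathbb Z^l$, fix an index $i$ with $z_i\notin\mathbb Z$, and put $z'=z+\mathbf e_i/10$. Then $V(z')=V(z)-1/200$. On the mutually disjoint balls $B(z',1/8)$, let $\ell_2$ be (9) with $j=0$ and $\bar y=z'$. When a stage ends near such a point $z$, use $\ell_2$ until $\|y-z'\|\le\rho$, which takes at most $1/(8\kappa)$, and then resume $\ell_1$.

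For small $\rho$, the next critical value encountered is strictly lower, so there are at most $l$ detours. Hence $y$ comes within $\rho$ of some $a\in\mathbb Z^l$ by a time $T_0$ that is independent of $\rho$. Near $a$, the law $\ell_1$ coincides with (9) for $\bar y=a$, and so keeps $y$ there. We prescribe this $\ell_1$ for $\theta\le T_0+1$ and this $\ell_2$ for $\theta\le T_0$.

*Step 3: following a track.* Put $s=\theta-T_0-2$ and fix a large $L>T_0+2+J$. Use the type-0 lines for $\theta\in[T_0+1,L]$ and the other lines for $\theta\in[T_0+2,L]$. Up to lattice translations, there are finitely many crossings.

Assign every line to both laws, except in a short open time interval around each of its crossings. In that interval, assign the line of lower type only to $\ell_1$ and the other line only to $\ell_2$. Since no three lines meet, every point of every line remains assigned to some law. Portions of distinct lines assigned to the same law are a uniformly positive distance apart. For small $\rho$, we may therefore prescribe each law by (9) on the tubes $\|y-\bar y\|\le2\rho$ around its assigned portions.

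Each law is now prescribed by uniformly Lipschitz formulas on uniformly separated sets; for $\ell_1$, the type-0 tubes and the region $\theta\le T_0+1$ share one formula. Extend both laws to Lipschitz maps and project their values onto $\mathcal U$.

Given $q$, choose $j\ge1$ with $\|q_j-q\|\le\beta$. After Step 2, follow the type-0 line until $s=j$, and then follow the type-$j$ line that crosses it there, always using an assigned law. The tracking error remains at most $\rho$. By (10), the integral in (8) differs from $Lq_j$ by an amount bounded independently of $L$ and $\rho$. Choosing $L$ large, and then $\rho$ small, gives (8). ■

**Theorem 16.** *Let Assumption 14 hold. For every compact $K\subset\mathcal V^\circ$, there is a time-varying switched RCBF with two modes whose set $\mathcal S_H$ contains $\{0\}\times K$.*

**Proof.** By Theorem 8, it suffices to find two laws for the system with state $(t,x)$ such that a supervisor keeps $\{0\}\times K$ safe with a margin. Under a perturbation $(d_0,d)$ of this system, using the clock state as the independent variable gives
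$$dx/dt=(F+d)/(1+d_0)=F+\hat d .$$
On compact sets, $\hat d$ is small when $(d_0,d)$ is small. It is thus enough to tolerate a small $\hat d$ on each interval $[j,j+1]$, $j=0,1,\dots$

Take $H_1,\dots,H_{M^*}$ from Theorem 10, with $H<0$ on $K$. Let $D_0$ denote $D$ for the system with $w_u=0$. Since $\mathcal U=\mathcal U_0+\bar wP\mathbb B$,
$$\min_{u\in\mathcal U}D(x,p,u)=\min_{q\in\mathcal U_0}D_0(x,p,q).$$
Let $X_j$ be a ball whose interior contains all trajectories from $K$ up to time $j+1$ with $\|\hat d\|\le1$. By (2) and compactness, there are $\gamma_0\ge\gamma_1\ge\dots>0$ such that $H\le-\gamma_0$ on $K$ and, for $x\in X_j$,
$$-2\gamma_j\le H_c(x)=H(x)\le0\ \implies\ \min_{q\in\mathcal U_0}D_0(x,\nabla H_c(x),q)\le-\gamma_j.\tag{11}$$

Fix $j$. Constants in $O(\cdot)$ depend only on $X_j$, the system, and the functions $H_c$. Apply Lemma 15 with a small $\beta$. Divide $[j,j+1]$ into equal periods of small length $\tau$, and put $\lambda=\tau/(L+1)$ and $b=\nabla\pi\,f$. In a period starting at $t_0$, define
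$$\theta=\frac{t-t_0}{\lambda},\qquad y=\frac{\pi(x)-(t-t_0)b(x)}{\lambda}.$$
Let $k_\sigma(t,x)=\ell_\sigma(\theta,y)$ for $\theta\le L$. In the rest of the period, interpolate linearly in $t$ to the initial values of the next period. For $t<0$, put $k_\sigma(t,x)=k_\sigma(0,x)$. Both laws are locally Lipschitz in $(t,x)$. Along trajectories,
$$dy/d\theta=Cu+w_u+O(\tau+\|\hat d\|),$$
so (7) holds with $\|\omega-w_u\|\le\kappa$ when $\tau$ and $\hat d$ are small. By (8) and $L\ge1/\beta$, the supervisor can bring the average of $u+Pw_u$ over the period within $O(\beta)$ of any $q\in\mathcal U_0$.

Take $\tau$ small enough that $H$ changes by at most $\gamma_j$ in one period, and suppose $H(x(t_0))\le-\gamma_j$. Then $H\le0$ throughout the period. If $H(x(t_0))\le-2\gamma_j$, then also $H(x(t_0+\tau))\le-\gamma_j$. Otherwise, let $c$ be a minimizing index at $x(t_0)$ and let the supervisor aim for the minimizer $q$ in (11). Then
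$$H_c(x(t_0+\tau))-H_c(x(t_0))\le\tau\big(-\gamma_j+O(\beta+\tau+\sup\|\hat d\|)\big).$$
The right side is nonpositive if we first choose $\beta$, and then $\tau$ and the bound on $\hat d$, sufficiently small. In both cases, $H\le-\gamma_j$ at the end of the period.

By induction, the trajectory remains in $\mathcal S_H$. Since $h$ is bounded above by a negative constant on each $\mathcal S_H\cap X_j$, a sufficiently small margin $\delta(t)$ satisfies Definition 1. ■

## 5 Spacecraft Application and Discussion

### 5.1 Spacecraft Dynamics

Following [1], consider position and velocity $r,v\in\mathbb R^3$, with
$$\dot r=v+w_x,\qquad \dot v=f_\mu(r)+u+w_u,\qquad h=\rho_0-\|r\|,\tag{12}$$
where $\rho_0>0$, $\|w_x\|\le w_{x,\max}$ and $\|w_u\|\le w_{u,\max}$. Assume that $f_\mu$ is Lipschitz and tends to zero as $\|r\|\to\infty$. This includes central gravity after a modification inside the body. Assume also that $\mathcal U$ contains a ball about the origin of radius greater than $w_{u,\max}$. The thrust may be far weaker than surface gravity.

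### 5.2 Number of Modes

**Corollary 17.** *For (12) under these assumptions:*

1. *Every compact subset of $\mathcal V^\circ$ is certified by a time-invariant switched RCBF with at most six modes.*
2. *Two time-varying modes suffice if $\mathcal U=\mathcal U_0+w_{u,\max}\mathbb B$ for a compact convex $\mathcal U_0$. This holds if $\mathcal U$ is a ball or if $w_{u,\max}=0$.*
3. *There is a compact $K\subset\mathcal V^\circ$ that no single locally Lipschitz law $k(t,x)$ keeps safe, even with zero disturbance.*

**Proof.** The first claim is Theorem 10. For the others, choose $a\in(0,1]$ with $(w_{u,\max}+4a)\mathbb B\subseteq\mathcal U$. In the second claim, comparing support functions gives $4a\mathbb B\subseteq\mathcal U_0$, so Theorem 16 applies with $\pi(x)=v$ and $P=C=I$.

For the third claim, choose $R_0\ge\rho_0+1$ such that $\|f_\mu(r)\|\le a$ for $\|r\|\ge R_0$. Choose $T>1$ such that $at^2-(w_{x,\max}+1)t>R_0$ for $t\ge T-1$. Let $A$ bound $\|\dot v\|$ under all inputs and perturbations, and put $Q=A(T+1)^2/2$. For a large speed $v_0\ge Q$, define
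$$K=\{(r,v)\mid r=(-v_0T,\,q),\ v=v_0\mathbf e_1,\ q\in\mathbb R^2,\ \|q\|\le Q\}.$$

Given a point of $K$, choose a unit vector $\nu\perp\mathbf e_1$ with $\nu\cdot r(0)\ge0$, apply $u=(w_{u,\max}+4a)\nu$, and take $\delta=a$. For $t\le T-1$,
$$r_1(t)\le-v_0+(w_{x,\max}+1)T+AT^2/2<-R_0$$
when $v_0$ is large. As long as $\|r\|\ge R_0$, we also have $\nu\cdot\dot v\ge2a$, and hence $\nu\cdot r(t)\ge at^2-(w_{x,\max}+1)t$. Together, these bounds show that $\|r\|$ never reaches $R_0$. Thus $K\subseteq\mathcal V_\delta$.

Under a single law and zero disturbance, the position from the initial offset $q$ is
$$r(t;q)=\big(v_0(t-T),\,q\big)+\Delta(t,q),$$
where $\Delta$ is continuous and $\|\Delta\|\le Q$ for $t\le T+1$. The map
$$(t,q)\mapsto\big(T-\Delta_1/v_0,\ -(\Delta_2,\Delta_3)\big)$$
sends $[T-1,T+1]\times Q\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $r(t;q)=0$. ■

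Thus, for a ball-shaped thrust set, a controller of the form $u(t,x,\sigma)$ with one hysteresis bit can protect any compact set that an arbitrary strategy can protect with a margin, and the bit cannot be removed. This is the form used in [1], where the bit turns one barrier condition on and off. Here it selects between two barrier conditions.

For the cubic thrust set of [1] with $w_{u,\max}>0$, the two-mode result applies after the edges and corners of the cube are rounded with radius $w_{u,\max}$. For the full cube, our results place the required number between two and six.

## 6 Conclusions

For time-invariant control-affine systems with compact convex control and disturbance sets, hysteresis switching among $\min\{n,\operatorname{ext}\mathcal U\}$ smooth barrier functions certifies every compact set that can be kept safe with a margin. No smaller number works for all such systems, and removing one mode can leave no safe state at all. Under Assumption 14, a clock reduces the requirement to two modes.

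These are existence results. They bound the number of functions, but not their complexity, the gains, or the switching rate, and they do not cover states that are safe only with zero margin. Open questions include efficient computation of the functions, the exact count for the satellite with a cubic thrust set, and the worst-case count for Euclidean disturbances when there are far fewer inputs than states.

## References

[1] J. Breeden and D. Panagou. Robust control barrier functions under high relative degree and input constraints for satellite trajectories. *Automatica*, 155, 2023. arXiv:2107.04094.

[2] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[3] P. Cardaliaguet. A differential game with two players and one target. *SIAM J. Control Optim.*, 34, 1996.

[4] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert. Robust control barrier–value functions for safety-critical control. *IEEE Conference on Decision and Control*, 2021.

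[5] M. Hess, J. Bosch, C. Bohn, and S. Hohmann. Robust and nonsmooth control barrier functions based on captivity-escape games. arXiv:2612.00793, 2026.

[6] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Autom. Control*, 63, 2018.

[7] J. Liu. Converse barrier functions via Lyapunov functions. *IEEE Trans. Autom. Control*, 67, 2022.

[8] M. Maghenem and M. Ghanbarpour. A converse robust-safety theorem for differential inclusions. arXiv:2208.11364, 2022.

[9] P. Mestres and J. Cortés. Converse theorems for certificates of safety and stability. arXiv:2406.14823, 2024.

[10] N. N. Barabanova and A. I. Subbotin. On continuous evasion strategies in game problems on the encounter of motions. *J. Appl. Math. Mech.*, 34, 1970.

[11] M. D. Kvalheim and D. E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215, 2021.

[12] M. de Sa and A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422, 2026.

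[13] M. Marley, R. Skjetne, and A. R. Teel. Synergistic control barrier functions with application to obstacle avoidance for nonholonomic vehicles. *American Control Conference*, 2021.

[14] C. Jiang and A. Clark. Verification framework for the union of control barrier functions. arXiv:2606.07892, 2026.

[15] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames. SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints. arXiv:2604.03536, 2026.

[16] F. Ancona and A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM Control Optim. Calc. Var.*, 4, 1999.

[17] R. Goebel, C. Prieur, and A. R. Teel. Smooth patchy control Lyapunov functions. *Automatica*, 45, 2009.

[18] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 71, 1965.

[19] M. Farber. Topological complexity of motion planning. *Discrete Comput. Geom.*, 29, 2003.

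[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] C. G. Mayhew and A. R. Teel. Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3). *IEEE Trans. Autom. Control*, 58, 2013.
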